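# RECONFIGURATION WITHOUT PCPS: AN ELEMENTARY PROOF THAT THE BOTTLENECK IS HARD TO APPROXIMATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The bottleneck between two hypotheses is the smallest error budget under which single-bit edits lead from one to the other. For hypotheses that evaluate three-literal clauses, it is PSPACE-hard to distinguish bottleneck zero from a constant fraction of the sample. The earlier proofs rest on probabilistically checkable proofs of proximity. We give a direct reduction from a Turing machine whose only substantial imported fact is the existence of explicit expander graphs. An expander code keeps a word that changes one bit at a time near its codeword, and a cyclic symmetry turns the codewords into stacks. A separate short argument proves lattice connectivity for two-layer networks with one more neuron than there are examples.

## 1 INTRODUCTION

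Two hypotheses may both fit a sample although every sequence of small edits between them passes through a poor fit. *Reconfiguration of Hypotheses* (Anonymous, 2027), which we call the source paper, measures this obstruction by the *bottleneck* and makes it the central quantity of its framework. We take as its main theorem the result that the bottleneck is PSPACE-hard to approximate, Theorem 1.5 there.

The source paper obtains that theorem by translating the gap hardness of satisfiability reconfiguration (Hirahara & Ohsaka, 2024; Ohsaka, 2026). All the difficulty lies in the imported result. To our knowledge, every proof of it, including the simplest (Guruswami et al., 2025; Ohsaka, 2025), uses constant-query PCPs of proximity of polynomial length. Their existence is a strengthening of the PCP theorem.

This machinery is unnecessary. A PCP verifier must judge an arbitrary string. A reconfiguration path starts at a string that the reduction chooses, and it changes one bit at a time. It therefore suffices to stop a nearly correct string from drifting, and an ordinary expander code does that.

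### 1.1 Our Results

**The bottleneck.** We prove the theorem at full strength. Section 2 defines the clause class $\mathcal C_3$ and the bottleneck $\beta_S$.

**Theorem 1.1** (restated as Theorem C.3). *For some rational $\epsilon_0>0$, it is PSPACE-hard to distinguish $\beta_S(w_0,w_1)=0$ from $\beta_S(w_0,w_1)>\epsilon_0t$, where $S$ is a sample of $t$ examples for $\mathcal C_3$ and $w_0,w_1$ are consistent with $S$. Hence a polynomial-time approximation of $\beta_S$ within any multiplicative factor implies* P = PSPACE.

The proof uses no PCP, no locally testable code, and no earlier hardness result for reconfiguration.

**Networks.** The longest of the source paper's connectivity proofs is that of its Theorem 1.11, on networks with $m$ neurons and $n$ examples. We shorten it as well. The required width drops from $2n$ to $n+1$, and the factor $m+n$ in the loss allowance drops to $m$. Appendix D recalls the model.

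**Theorem 1.2** (restated as Theorem D.1). *If $m\ge n+1$, any two lattice networks of loss at most $\eta$ are joined by a lattice path of loss at most $\eta+\lambda Gm/(2s)$.*

### 1.2 Our Techniques

**Errors cannot accumulate.** Suppose a word fails few checks of an expander code. Its distance from any given codeword is then at most $\rho$ or more than $4\rho$, where $\rho$ is a constant fraction of the length. A single flip cannot cross this gap. Neither can an approximate copy into another register.

**A symmetry gives a stack.** Our code has characteristic two and is invariant under a coordinate permutation $\sigma$ whose order is a power of two. So $D=\sigma-1$ is nilpotent, and counting dimensions gives a long chain $g,Dg,D^2g,\dots$ of independent codewords. In this basis, $u\mapsto ag+Du$ pushes the symbol $a$ onto a stack. In the original coordinates, each entry of the result depends on only two entries of $u$.

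**Popping by guessing.** A scratch register can reach any stack content by repeatedly applying $\sigma$ and adding multiples of $g$. To pop, we guess the result in this way and check the push equation. Two stacks make a Turing tape.

### 1.3 Other Related Work

**Reconfiguration.** Hirahara & Ohsaka (2024) combine smooth PCPs of proximity with locally testable codes. Karthik C. S. and Manurangsi independently used a good code and a PCP of proximity (see Guruswami et al., 2025). We borrow their device of keeping several encoded copies, with a control variable that releases a copy for rewriting. Ohsaka (2025) gives a modular proof by robustization and composition. Treating a deterministic computation as an undirected graph goes back to Lewis & Papadimitriou (1982). Our final clause splitting is also standard (Gopalan et al., 2009; Ohsaka, 2026).

**Codes.** The code and its expansion analysis follow Tanner (1981) and Sipser & Spielman (1996). Its graph is a zig-zag product (Reingold et al., 2002). Expander codes with a large cyclic symmetry appear in Panteleev & Kalachev (2022) and Jeronimo et al. (2022), and the nilpotence of $\sigma-1$ is familiar from repeated-root cyclic codes. Our contribution is to use these facts to run a machine inside a reconfiguration instance.

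**Fault tolerance.** Restoring a small error radius after every operation is the usual principle of fault-tolerant computation. Anshu et al. (2026) use locally testable tensor codes to tolerate an almost-linear number of adversarial faults per step. Gay & Granha Jeronimo (2026) tolerate a constant fraction in a sequential quantum simulation, assuming noiseless classical computation.

**Mode connectivity.** Appendix D uses the neuron exchange by which Nguyen (2021) reaches width $n+1$ for continuous networks with strictly monotone activations. We apply it to a basis of lattice neurons and round once, at the end.

### 1.4 Discussion

The earlier proofs can be stated briefly once a PCP of proximity is granted. Appendices A to C replace both that tool and the reductions built on it. They do not yield the PCP theorem: a cheating path may be caught at just one moment, which is a negligible part of the whole path. Our constant $\epsilon_0$ is very small, and we do not revisit the source paper's remaining results.

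### 1.5 Open Problems

A tape of length $\ell$ becomes a sample of size $O(\ell^2)$. Is there an equally elementary construction of linear size? The source paper also asks whether the bottleneck is hard for halfspaces in growing dimension, and our reduction does not settle this.

### 1.6 Paper Organization

Section 2 gives the definitions and the expander theorem. Appendix A builds the code, Appendix B runs a machine on its codewords, and Appendix C converts that machine into a sample. Appendix D treats networks and is independent of the others.

## 2 PRELIMINARIES

### 2.1 Samples and Bottlenecks

A hypothesis of $\mathcal C_3$ is a Boolean assignment $w$. An example is a clause of at most three literals together with a label, and $w$ errs on it if the clause's truth value differs from the label. A sample is a list of examples, with repetitions counted. All our labels are $1$, so errors are violated clauses. The following definition therefore covers our samples.

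**Definition 2.1** (Bottleneck). For a list $S$ of Boolean constraints, let $e_S(w)$ count those violated by $w$. Call $w$ *consistent* if $e_S(w)=0$. The *bottleneck* $\beta_S(w_0,w_1)$ is the minimum, over paths of single-bit flips from $w_0$ to $w_1$, of the largest value of $e_S$ on the path.

### 2.2 Expanders

We write $|y|$ for the number of nonzero entries of a vector, $\|\cdot\|$ for the spectral norm, and $J_n$ for the $n\times n$ matrix with all entries $1/n$.

**Proposition 2.2** (Gabber & Galil, 1981; see Hoory et al., 2006, Section 8). *There is an even constant $d$ such that, for every perfect square $n$, one can construct in time polynomial in $n$ a $d$-regular multigraph on $n$ vertices whose random-walk matrix $P$ satisfies $\|P-J_n\|\le 1/32$.*

A fixed power of the 8-regular Margulis–Gabber–Galil graph has this property.

## AI USE STATEMENT

Claude (Anthropic) developed the proofs and wrote this paper. The arguments have not been refereed or machine-checked.

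## REPRODUCIBILITY STATEMENT

The appendices contain complete proofs. No claim depends on a computation or an experiment.

## A AN EXPANDER CODE THAT HOLDS A STACK

Put $\Delta=d^2$, and fix a finite field $\mathbb F$ of characteristic two containing distinct nonzero elements $\gamma_1,\dots,\gamma_\Delta$. Let $n$ be a power of four, and label the vertices of the expander of Proposition 2.2 by $\mathbb Z_n$ in any way.

**The graph.** Take a left and a right copy of $\mathbb Z_n^2$. For each $x\in\mathbb Z_n$ and each two-step walk $\omega=(i\to j\to k)$ in the expander, counted with multiplicity, create an edge $(x,\omega)$ from the left vertex $(x,i)$ to the right vertex $(x+j,k)$. This bipartite multigraph is $\Delta$-regular and has $N=\Delta n^2$ edges. Fix an order on the walks, and use it to order the edges at each vertex.

**The code.** A word $y\in\mathbb F^N$ assigns a value to each edge. It *passes the test* at a vertex if the values $y_1,\dots,y_\Delta$ there satisfy
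$$\sum_{l=1}^{\Delta}\gamma_l^{\,h}\,y_l=0\qquad(0\le h<\Delta/4).$$
By the Vandermonde determinant, the test fails whenever between $1$ and $\Delta/4$ of these values are nonzero. Let $f(y)$ count the failed tests, and let $C=\{y:f(y)=0\}$. There are $2n^2\cdot\Delta/4=N/2$ equations, so $\dim C\ge N/2$.

**Lemma A.1** (Small errors are visible). *If $|y|\le N/64$, then $|y|\le\Delta f(y)$. In particular, the only such word in $C$ is zero.*

*Proof.* The bipartite adjacency matrix is $\Delta W$, where $W=(I\otimes P)\,\Pi\,(I\otimes P)$ and $\Pi$ is the matrix of the permutation $(x,j)\mapsto(x+j,j)$. Replacing both copies of $P$ by $J_n$ makes $j$ and $k$ independent and uniform, and so turns $W$ into $J_{n^2}$. All factors have norm one, so $\|W-J_{n^2}\|\le 2/32$.

Call a vertex *heavy* if it meets more than $\Delta/4$ edges of the support of $y$. Each side has at most $b=4|y|/\Delta$ heavy vertices. Evaluating $\Delta W$ on the indicator vectors of the two heavy sets bounds the number of edges between them by
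$$\Delta\Big(\frac{b^2}{n^2}+\frac b{16}\Big)=\frac{16|y|^2}{N}+\frac{|y|}4\le\frac{|y|}2 .$$
So at least $|y|/2$ support edges have an endpoint that is not heavy. Each such endpoint fails its test and meets at most $\Delta/4$ support edges. Hence $|y|/2\le f(y)\Delta/4$. □

Let $\sigma$ permute the coordinates by $(x,\omega)\mapsto(x+1,\omega)$. It permutes the tests, so $\sigma C=C$. Put $D=\sigma-1$.

**Lemma A.2** (A long chain). *One can compute in polynomial time an integer $L\ge n/2$ and a word $g\in C$ such that $D^Lg=0$ and $g,Dg,\dots,D^{L-1}g$ are linearly independent.*

*Proof.* In characteristic two, $D^n=\sigma^n-1=0$. Let $L$ be least with $D^LC=0$. The kernel of $D$ consists of the words that do not depend on $x$, so it has dimension $N/n$. Thus
$$N/2\le\dim C\le\dim\ker D^L\le LN/n.$$
Find $g\in C$ with $D^{L-1}g\ne0$ by Gaussian elimination. If a linear relation among the $D^ig$ had its first nonzero coefficient at index $i$, applying $D^{L-1-i}$ would give $D^{L-1}g=0$. □

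Let $M\subseteq C$ be the span of this chain. Call $(u_0,\dots,u_{L-1})$ the *digits* of $u=\sum_iu_iD^ig$. For $a\in\mathbb F$,
$$ag+Du\quad\text{has digits}\quad(a,u_0,\dots,u_{L-2}).\tag{1}$$
Polynomials in $D$ are the same as polynomials in $\sigma$, so
$$M=\operatorname{span}\{g,\sigma g,\dots,\sigma^{n-1}g\}.\tag{2}$$

## B COMPUTING ON CODEWORDS

### B.1 Two Stacks

Let $Q$ be a finite set of states and $\Gamma$ a finite alphabet. A *configuration* is a triple $(q,U,V)\in Q\times\Gamma^*\times\Gamma^*$. Its *length* is the total length of $U$ and $V$. A *rule* $(q,a,p,b)$ creates, for all strings $U,V$, an undirected edge between
$$(q,U,aV)\quad\text{and}\quad(p,bU,V).$$
Edges preserve length.

**Lemma B.1** (The starting problem). *For some fixed $Q$, $\Gamma$ and set of rules, it is PSPACE-hard to decide whether two configurations of equal length are connected.*

*Proof.* Fix a deterministic one-tape machine deciding a PSPACE-complete language in polynomial space. Pad its input with polynomially many blanks and enclose it in end markers that the head never passes. We may assume that it accepts by erasing the cells between the markers and halting on the left marker in a designated state. The accepting configuration is then known in advance.

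Let $V$ be the tape from the head rightward, and let $U$ be the rest, reversed. A right move transfers the scanned symbol, rewritten, from $V$ to $U$. A left move does the same and then, through auxiliary states, transfers two symbols back unchanged. With its direction forgotten, each kind of transfer is a rule.

Every configuration has at most one successor, and the accepting configuration has none. So the run from one end of an edge reaches the accepting configuration exactly when the run from the other end does. The initial and accepting configurations are therefore connected exactly when the machine accepts. □

Fix an instance $\kappa_i=(q_i,U_i,V_i)$, $i=0,1$, of length $\ell$. Choose the fixed field $\mathbb F$ large enough to identify $\Gamma$ with a subset of $\mathbb F\setminus\{0\}$. Let $n$ be the least power of four with $n\ge\max(16,2\ell+2)$, so that $L\ge\ell+1$.

### B.2 The Register Graph

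We use four registers $Y=(u,v,u',v')\in\mathbb F^{4N}$. The first two store the stacks and the last two are scratch space. An *instruction* $(q,p,T,A)$ consists of two states, an update $T:\mathbb F^{4N}\to\mathbb F^{4N}$, and a guard $A:\mathbb F^{4N}\to\mathbb F^{2N}$. There are two kinds.

- **Guess.** For each $q\in Q$ and $c,c'\in\mathbb F$, take $p=q$, $A=0$, and
$$T(Y)=(u,\ v,\ \sigma u'+cg,\ \sigma v'+c'g).$$
- **Step.** For each rule $(q,a,p,b)$, take
$$T(Y)=(u',v',u,v),\qquad A(Y)=(u'-bg-Du,\ \ v-ag-Dv').$$

The number of instructions is constant. Each $T$ is a coordinate permutation followed by a translation, so it preserves Hamming distance, and it maps $M^4$ onto $M^4$. Each $A$ maps $M^4$ into $M^2$. An output coordinate of $A$ depends on at most three input coordinates, and an input coordinate affects at most two output coordinates.

The *register graph* has vertex set $Q\times M^4$. For each instruction and each $Y\in M^4$ with $A(Y)=0$, it has an undirected edge between $(q,Y)$ and $(p,T(Y))$.

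Write $\langle U\rangle$ for the element of $M$ whose digits are the string $U$ followed by zeros, and put $X_i=(\langle U_i\rangle,\langle V_i\rangle,0,0)$.

**Lemma B.2** (Simulation). *The vertices $(q_0,X_0)$ and $(q_1,X_1)$ are connected if and only if $\kappa_0$ and $\kappa_1$ are.*

*Proof.* A sequence of $n$ guesses sends $u'$ to $u'+\sum_{i=1}^nc_i\sigma^{n-i}g$ with arbitrary coefficients $c_i$, and acts likewise and independently on $v'$. By (2), guesses can put any pair from $M^2$ in the scratch registers. To follow an edge between $(q,U,aV)$ and $(p,bU,V)$ in either direction, use guesses and the step edge at
$$\big(q,(\langle U\rangle,\langle aV\rangle,\langle bU\rangle,\langle V\rangle)\big),$$
whose guard vanishes by (1). At the end, clear the scratch registers by guesses. This proves the "if" direction.

For the converse, say that $u$ *holds* $U\in\Gamma^*$ if its digits begin with $U$ followed by a zero. Later digits are unrestricted. Since $0\notin\Gamma$, a register holds at most one string. A vertex with state $q$ holds $(q,U,V)$ if its first two registers hold $U$ and $V$.

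Suppose a vertex holds a configuration $(q,U,V)$ of length $\ell$. A guess edge, in either direction, preserves this configuration. Along a step edge taken forward, we have $v=ag+Dv'$ and $u'=bg+Du$. By (1) and $a\ne0$, the first equation forces $V=aV'$, where $v'$ holds $V'$. The second shows that $u'$ holds $bU$, since this string and its closing zero occupy at most $\ell+1\le L$ digits. The new vertex thus holds the adjacent configuration $(p,bU,V')$. A step edge taken backward is symmetric, with the two equations exchanging roles.

A path from $(q_0,X_0)$ to $(q_1,X_1)$ therefore yields a walk from $\kappa_0$ to $\kappa_1$. □

## C FROM THE REGISTER GRAPH TO A SAMPLE

### C.1 Local Constraints

First replace each instruction $(q,p,T,A)$ by the three instructions $(q,q',T,A)$, $(q',q'',\mathrm{id},0)$ and $(q'',p,\mathrm{id},0)$, where $q',q''$ are fresh states. This subdivides edges of the register graph and adds dead ends, so Lemma B.2 still holds. Now each instruction joins two distinct states, and no two instructions join the same pair.

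Give each state $q$ a flag bit and its own *bank* $Y_q\in\mathbb F^{4N}$ of four registers. Each field element is written with $\log_2|\mathbb F|$ bits. Call $q$ *active* when its flag is $1$. Let $\Phi$ be the following list of constraints.

1. **Control**, repeated $N$ times: the set of active states is a single state or the two states of an instruction.
2. **Storage**, for each state $q$, register of $Y_q$, and vertex test: if $q$ is active, that register passes that test.
3. **Transfer**, for each instruction $(q,p,T,A)$ and each scalar equation of the system $Y_p=T(Y_q)$, $A(Y_q)=0$: if $q$ and $p$ are both active, that equation holds.

There are $O(N)$ constraints, each on $O(1)$ bits. For $i=0,1$, let $w_i$ be the assignment in which only $q_i$ is active, its bank is $X_i$, and all other banks are zero. Both assignments are consistent.

**Lemma C.1** (The gap). *Put $r=N/(256\Delta)$. If $(q_0,X_0)$ and $(q_1,X_1)$ are connected, then $\beta_\Phi(w_0,w_1)=0$. Otherwise $\beta_\Phi(w_0,w_1)>r$.*

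*Proof.* Inactive banks are unconstrained. To cross an edge of the register graph in either direction, write the destination's registers into its bank bit by bit, activate the destination, and deactivate the origin. At the end, clear the inactive banks. No constraint is ever violated, which proves the first claim.

For the second, take a path from $w_0$ to $w_1$ that never violates more than $r$ constraints. We show that the two vertices are connected. Since $r<N$, the control constraint always holds. Put $\rho=\Delta r=N/256$, and note that $1\le r\le\rho$. At every point of the path,
$$q\text{ active},\quad Z\in M^4,\quad |Y_q-Z|\le4\rho\quad\Longrightarrow\quad|Y_q-Z|\le\rho.\tag{3}$$
Indeed, the four registers of $Y_q-Z$ fail the same tests as those of $Y_q$, hence at most $r$ in total. Applying Lemma A.1 to each register and summing gives (3).

We maintain the following invariant.

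> For each active $q$ there is $Z_q\in M^4$ such that $|Y_q-Z_q|\le\rho$ and $(q,Z_q)$ is connected to $(q_0,X_0)$.

It holds at $w_0$. There are three kinds of flip.

*A bank bit changes.* Keep every $Z_q$. Each distance is now at most $\rho+1\le4\rho$, and so at most $\rho$ by (3).

*A state is deactivated.* There is nothing to prove.

*A state is activated.* By the control constraint, exactly one state was active before, and the two now active belong to an instruction $(q,p,T,A)$. One of $Z_q,Z_p$ is already defined. Define the other by $Z_p=T(Z_q)$.

The transfer constraints give $|Y_p-T(Y_q)|\le r$. As $T$ preserves distance, the newly active bank is within $\rho+r\le4\rho$ of its $Z$, and so within $\rho$ by (3). The transfer constraints also give $|A(Y_q)|\le r$, whence
$$|A(Z_q)|\le|A(Y_q)|+2|Y_q-Z_q|\le r+2\rho\le N/64 .$$
Both components of $A(Z_q)$ lie in $M\subseteq C$, so they vanish by Lemma A.1. Thus $(q,Z_q)$ and $(p,Z_p)$ are adjacent, and the invariant is preserved.

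At $w_1$, the invariant gives $|X_1-Z_{q_1}|\le\rho$. This difference lies in $M^4$, so it is zero by Lemma A.1. Hence $(q_1,X_1)$ is connected to $(q_0,X_0)$. □

### C.2 Clauses of Width Three

It remains to express the constraints as short clauses.

**Lemma C.2** (Splitting). *Fix $k$. A list of constraints on at most $k$ bits each, with two consistent assignments, can be converted in polynomial time into a list of clauses of width at most three, with two consistent assignments. The list grows by at most a constant factor, the bottleneck does not decrease, and a zero bottleneck stays zero.*

*Proof.* Replace each constraint by one clause for each local assignment it rejects. This preserves the error count, and no clause repeats a variable.

While some clause has width at least four, write it as $K\vee K'$, where $K$ has two literals. Replace it by $K\vee z$ and $\bar z\vee K'$ with $z$ fresh, and extend each endpoint by a value of $z$ satisfying both. Each original clause needs fewer than $k$ splits. An assignment violating the old clause violates one of the new ones. Forgetting $z$ therefore shows that the bottleneck does not decrease.

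Now take an error-free path before the split, with consecutive assignments $w,w'$. The clause has at most one literal on the flipped variable, and such a literal is false at one of $w,w'$. So some literal on another variable is true at both. Choose $z=0$ if it lies in $K$, and $z=1$ otherwise. This value satisfies both new clauses at both $w$ and $w'$. Set $z$ to it and then make the move. After the last move, set $z$ to its target value. The resulting path is error-free. □

**Theorem C.3** (restatement of Theorem 1.1). *For some rational $\epsilon_0>0$, distinguishing $\beta_S(w_0,w_1)=0$ from $\beta_S(w_0,w_1)>\epsilon_0t$ is PSPACE-hard for $\mathcal C_3$ samples of size $t$ with consistent endpoints. A polynomial-time approximation within any multiplicative factor implies* P = PSPACE.

*Proof.* Given an instance of Lemma B.1, build $\Phi$, apply Lemma C.2, and label every clause $1$. This takes polynomial time and gives a sample of size $t\le BN$, for an integer $B$ independent of the instance. By Lemmas B.2, C.1 and C.2, the bottleneck is zero if $\kappa_0$ and $\kappa_1$ are connected. Otherwise it exceeds $N/(256\Delta)\ge\epsilon_0t$, where $\epsilon_0=1/(256\Delta B)$. Any multiplicative approximation distinguishes zero from a positive value. □

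**Remark C.4.** Replacing a short clause $K$ by $K\vee z$ and $K\vee\bar z$, with $z$ fresh, preserves the error count. So every clause can be given exactly three distinct variables. This also proves the satisfiability result that the source paper imports as its Proposition C.5.

## D TWO-LAYER NETWORKS

This appendix uses the source paper's network notation. There are $n\ge1$ examples and $m$ neurons. Neuron $j$ has an output weight $a_j\in\frac1s\mathbb Z$ and a hidden weight $w_j\in\Omega$, where $\Omega$ is the set of points of $(\frac1s\mathbb Z)^d$ in a box centered at zero. A move changes one coordinate by $1/s$.

For $w\in\Omega$, let $\phi(w)\in[-G,G]^n$ list its activations on the sample. The prediction vector is $F=\sum_ja_j\phi(w_j)$. The loss is an average of convex $\lambda$-Lipschitz functions of the entries of $F$. It is therefore convex in $F$ and $\lambda$-Lipschitz for $\|\cdot\|_\infty$.

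**Theorem D.1** (restatement of Theorem 1.2). *If $m\ge n+1$, any two lattice networks of loss at most $\eta$ are joined by a lattice path of loss at most $\eta+\lambda Gm/(2s)$.*

*Proof.* First allow real output weights and two operations. A *slide* moves $a$ along a segment with the hidden weights fixed. A *reset* walks some $w_j$ through $\Omega$ while $a_j=0$. Call neuron $j$ *redundant* if $\phi(w_j)$ is in the span of the other neurons' activations. Sliding along that linear relation makes $a_j=0$, so a redundant neuron can be reset to any point of $\Omega$ without changing $F$.

Choose $v_1,\dots,v_r\in\Omega$ whose activations form a basis of $\operatorname{span}\phi(\Omega)$, so that $r\le n$. Put $v_k=0$ for $k>r$. We arrange $w_k=v_k$ for $k=1,\dots,m$ in turn, by making neuron $k$ redundant and resetting it.

- If $k\le r$, the $m>n$ activations satisfy a nontrivial linear relation. The first $k-1$ are independent, so some neuron $j\ge k$ is redundant. If $j\ne k$, reset $w_j$ to $w_k$, which makes neuron $k$ redundant.
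- If $k>r$, neuron $k$ is already redundant, because the first $r$ activations span.

Do this to both networks, and join the results by one slide. Along the whole path, $F$ lies on the segment between the two original predictions, so the loss is at most $\eta$.

Now round every output weight on this path to the nearest multiple of $1/s$, with ties rounded up. The endpoints are unchanged. Zero weights stay zero, so resets remain harmless. During a slide, each rounded weight changes finitely often, by $1/s$, at moments when its old and new values are both $1/(2s)$ from the real weight. Carry out simultaneous changes one at a time. This gives a lattice path whose predictions are within $mG/(2s)$ of the segment in $\|\cdot\|_\infty$, and the bound follows. □

**Remark D.2.** Since $2n\ge n+1$, this contains Theorem 1.11 of the source paper. Its refinement clause follows by applying Theorem D.1 at a multiple of $s$.

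That paper also covers squared loss, using a Lipschitz constant valid on $[-m^2KG,m^2KG]$, where $K$ bounds the endpoints' output weights. If $K\ge1/s$, our predictions have absolute value at most $mKG+mG/(2s)\le m^2KG$, so the same constant applies. If $K<1/s$, all output weights vanish and resets alone join the two networks.
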